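# A Short Proof that Backward Accurate Monotonic Policies for Capacity Allocation Are Near-Optimal

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In this paper, we give a short proof of the performance guarantee of Lee, Huh and Levi [4] for the capacity allocation problem, in which $M+1$ fare classes with independent demands book in increasing order of fare, $0<f_{M+1}\le\dots\le f_1$. Their guarantee concerns monotonic protection levels that meet the classical optimality conditions up to an error $\varepsilon<f_{M+1}/f_1$. We show that such levels earn at least the fraction

$$\frac{f_{M+1}-\varepsilon f_1}{f_{M+1}+\varepsilon f_1}$$

of the optimal expected revenue. This implies the bound of [4] and removes its dependence on $M$. It follows that their sampling algorithm, with its levels kept monotonic and ties broken at random, loses at most a fraction $\alpha$ of the optimal revenue with probability $1-\gamma$, given $O\big((f_1/f_{M+1})^2M\alpha^{-2}\log(2M/\gamma)\big)$ uncensored independent samples. The bound in [4] has $(f_1/f_{M+1})^4M^3$ in place of $(f_1/f_{M+1})^2M$.

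The two-class problem goes back to Littlewood [6]. For many classes, Brumelle and McGill [1] expressed optimality through the probabilities of fill events, by a recursive analysis of the expected revenue function and its derivatives. Robinson [7] treated arbitrary fare orders and proposed Monte Carlo estimation of these probabilities. Van Ryzin and McGill [8] and Huh and Rusmevichientong [3] gave adaptive methods for unknown demand distributions. The closest work to ours is [4], whose outlined proof bounds the revenue difference of two policies over sample paths and then divides by a separate lower bound on the optimal revenue. That paper is an extended abstract, and we have not seen the full version it announces.

Our argument needs neither of those estimates. We observe that *every* monotonic policy is exactly optimal for fares proportional to its own fill probabilities. For an approximately optimal policy these fares are close to the true ones, and revenue is linear in the fares, so the guarantee follows in one line. The observation is the sufficiency theorem of [1] read in reverse. We do not assume that theorem: we prove what we need by counting seats up to a stopping index, without dynamic programming, concavity or derivatives.

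Several ingredients are borrowed. Treating an approximate solution as an exact solution for perturbed data is the idea of backward error analysis [11]. Our use of independence is the calculation behind Wald's identity [9]. Proving optimality through a bound that one policy attains on every path is in the spirit of Weber's proof of the Gittins index theorem [10]. The sampling algorithm is from [4], and we analyze it by the quantile argument of Levi, Roundy and Shmoys [5]. The only result we use without proof is Hoeffding's inequality.

## 2 The Capacity Allocation Problem

A flight has capacity $x_0$, and there are $M+1\ge2$ classes with fares $f_1\ge\dots\ge f_{M+1}>0$. The demands $D_1,\dots,D_{M+1}$ are independent nonnegative random variables. Class $k$ books in stage $k$, and the stages occur in the order $M+1,M,\dots,1$.

A *policy* $u$ sells $u_k\in[0,D_k]$ seats to class $k$, subject to $\sum_k u_k\le x_0$. The quantity $u_k$ may depend only on the demands $D_k,\dots,D_{M+1}$ seen so far and on independent randomization. The expected revenue is

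$$W(u)=\sum_{k=1}^{M+1}f_k\,\mathbb E u_k,$$

and $W^*$ is its supremum over all policies.

Nonnegative *protection levels* $\hat{\mathbf p}=(\hat p_1,\dots,\hat p_M)$, with $\hat p_0=0$, define the policy that sells $\hat u_k=\min\{D_k,(x-\hat p_{k-1})^+\}$ when stage $k$ begins with $x$ seats. We write $W(\hat{\mathbf p})$ for its expected revenue, which is $W_{M+1}(\hat{\mathbf p}^M,x_0)$ in the notation of [4]. Two properties are immediate from the selling rule:

* **(a)** Stage $k$ leaves at least $\min\{x,\hat p_{k-1}\}$ seats.
* **(b)** If stage $k$ refuses any demand, it leaves at most $\hat p_{k-1}$ seats.

The levels are *monotonic* if $\hat p_1\le\dots\le\hat p_M$. Put $S_k=D_1+\dots+D_k$ and $S_0=0$. The $k$-th *fill event* and its probability are

$$A_k=\{S_1>\hat p_1,\dots,S_k>\hat p_k\},\qquad q_k=\Pr(A_k).$$

Here $A_0$ is the sure event, so $q_0=1$. The optimality conditions of [1] are $q_k=f_{k+1}/f_1$ for $k=1,\dots,M$.

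## 3 Performance of ε-Backward Accurate Monotonic Policies

Following [4], we call the levels *ε-backward accurate* if

$$|q_k-f_{k+1}/f_1|\le\varepsilon\qquad\text{for }k=1,\dots,M.$$

The main result requires no continuity or moment assumption on the demands.

**Theorem 1.** *Let $0\le\varepsilon<f_{M+1}/f_1$, and let $\hat{\mathbf p}$ be monotonic and ε-backward accurate. Then*

$$W(\hat{\mathbf p})\ge\frac{f_{M+1}-\varepsilon f_1}{f_{M+1}+\varepsilon f_1}\,W^*.$$

*In particular, if $W^*>0$, then*

$$\frac{W^*-W(\hat{\mathbf p})}{W^*}\le\frac{2\varepsilon f_1}{f_{M+1}+\varepsilon f_1}\le\frac{2\varepsilon f_1^2M}{f_M(f_{M+1}-\varepsilon f_1)}.$$

The last expression is the bound in Theorem 1 of [4]. We first identify fares for which $\hat{\mathbf p}$ is exactly optimal.

**Lemma.** *If $\hat{\mathbf p}$ is monotonic, then its sales $\hat u$ maximize $\sum_{k=1}^{M+1}q_{k-1}\mathbb E u_k$ over all policies $u$.*

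*Proof.* Let $\tau$ be the smallest $k\in\{1,\dots,M\}$ with $S_k\le\hat p_k$, or $M+1$ if there is none. The event $\{\tau\ge k\}=A_{k-1}$ depends only on $D_1,\dots,D_{k-1}$, so it is independent of $u_k$. Hence every policy satisfies

$$\sum_{k=1}^{M+1}q_{k-1}\,\mathbb E u_k=\mathbb E[u_1+\dots+u_\tau]\le\mathbb E\min\{x_0,S_\tau\}.$$

It remains to show that $\hat u_1+\dots+\hat u_\tau\ge\min\{x_0,S_\tau\}$ on every demand path.

This is clear if classes $1,\dots,\tau$ are all served in full. Otherwise, let $k\le\tau$ be the smallest index of a class that is not. By (b), stage $k$ leaves at most $\hat p_{k-1}$ seats, and $\hat p_{k-1}\le S_{k-1}$ because $k-1<\tau$. The later classes $k-1,\dots,1$ are served in full, so the flight sells out. Thus $\hat u_1+\dots+\hat u_\tau$ equals the number $y$ of seats available when stage $\tau$ begins.

If $\tau=M+1$, then $y=x_0$. If $\tau\le M$, the earlier stages use the levels $\hat p_M\ge\dots\ge\hat p_\tau$, so (a) gives $y\ge\min\{x_0,\hat p_\tau\}\ge\min\{x_0,S_\tau\}$. ∎

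*Proof of Theorem 1.* Put $\eta=\varepsilon f_1/f_{M+1}$. Backward accuracy and $q_0=1$ give $|f_1q_{k-1}-f_k|\le\varepsilon f_1\le\eta f_k$ for $k=1,\dots,M+1$. Sales are nonnegative, so by the Lemma, for every policy $u$,

$$(1+\eta)W(\hat{\mathbf p})\ \ge\ f_1\sum_k q_{k-1}\mathbb E\hat u_k\ \ge\ f_1\sum_k q_{k-1}\mathbb E u_k\ \ge\ (1-\eta)W(u).$$

Taking the supremum over $u$ proves the first claim, and hence the bound $2\varepsilon f_1/(f_{M+1}+\varepsilon f_1)$ on the relative gap. The comparison with [4] holds because $Mf_1/f_M\ge1$. ∎

Two examples clarify the statement. Neither is needed for the proofs.

**Example 1 (monotonicity is needed).** The restriction to monotonic policies appears in the introduction of [4] and in the heading of its Section 3, but is not repeated in its Theorem 1. It cannot be dropped. Take $x_0=1$ and fares $(2,1,1)$, with $D_1$ uniform on $[0,1]$ and $D_2,D_3$ uniform on $[1,2]$. The levels $(\frac12,0)$ have $q_1=q_2=\frac12$, so they are ε-backward accurate for every ε. They sell everything to class 3 and earn $1$, while the levels $(\frac12,\frac12)$ earn $\frac54$.

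**Example 2 (the ratio is sharp for three classes).** Take $x_0=1$ and fares $(1,f,f)$ with $0<\varepsilon<f\le1-\varepsilon$. Put $\rho=(f-\varepsilon)/(f+\varepsilon)$ and fix $0<s<\frac12$. Let $D_1$ be uniform on $[0,s]$ and $D_3$ uniform on $[1,2]$. Let $D_2$ be uniform on $[1,2]$ with probability $\rho$, and uniform on $[0,s]$ otherwise. The levels $(s(1-f-\varepsilon),1)$ have $q_1=f+\varepsilon$ and $q_2=f-\varepsilon$, and earn at most $\rho f+2s$. Selling everything to class 3 earns $f$. As $s\to0$, the revenue ratio therefore tends to $\rho$, the ratio in Theorem 1.

## 4 Computing an ε-Backward Accurate Policy from Samples

We now recover the sampling guarantees of [4]. As in that paper, we assume in this section that the demand distributions are continuous. Section 5 removes this assumption.

The algorithm splits $N=Mn$ independent samples of the demand vector into $M$ batches of size $n$, and chooses $\hat p_1,\dots,\hat p_M$ in turn. At step $k$, the earlier levels determine $A_{k-1}$. For $t\ge\hat p_{k-1}$, let $\hat G(t)$ be the fraction of batch $k$ on which $A_{k-1}$ occurs and $S_k>t$. Set

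$$\hat p_k=\min\{t\ge\hat p_{k-1}:\hat G(t)\le f_{k+1}/f_1\}.$$

The minimum exists because $\hat G$ is a right-continuous step function that is eventually zero.

The formula displayed in [4] minimizes over $t\ge0$. Our output is the running maximum of the levels given by that formula. It has the same fill events and is monotonic, as the algorithm of [4] is intended to be. Without this correction the guarantee can fail: in Example 1 with $n$ odd, $\hat p_1$ is a sample median, and by symmetry the uncorrected formula returns $\hat p_2=0$ with probability $\frac12$.

**Theorem 2.** *Suppose the demand distributions are continuous, and let $\varepsilon>0$ and $\delta\in(0,1)$. Fix monotonic, ε-backward accurate levels $(\hat p_1,\dots,\hat p_{k-1})$. If $n\ge\ln(2/\delta)/(2\varepsilon^2)$, then $(\hat p_1,\dots,\hat p_k)$ is monotonic, and it is ε-backward accurate with probability at least $1-\delta$.*

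We use Hoeffding's inequality [2] in the following form. If $X$ is the average of $n$ independent indicators with mean $\mu$, then each of $\Pr(X\ge\mu+\varepsilon)$ and $\Pr(X\le\mu-\varepsilon)$ is at most $e^{-2n\varepsilon^2}$.

*Proof.* Monotonicity holds by construction. Put $r=f_{k+1}/f_1$ and $G(t)=\Pr(A_{k-1},\,S_k>t)$ for $t\ge\hat p_{k-1}$, so that $q_k=G(\hat p_k)$. The function $G$ is continuous and nonincreasing, starts at $G(\hat p_{k-1})=q_{k-1}$, and tends to zero. It therefore takes every value in $(0,q_{k-1}]$. Also $q_{k-1}\ge f_k/f_1-\varepsilon\ge r-\varepsilon$.

The failure $q_k>r+\varepsilon$ is possible only if $q_{k-1}>r+\varepsilon$. In that case fix $a$ with $G(a)=r+\varepsilon$. This failure forces $\hat p_k<a$, and hence $\hat G(a)\le r=G(a)-\varepsilon$.

The failure $q_k<r-\varepsilon$ is possible only if $r-\varepsilon>0$. In that case fix $b$ with $G(b)=r-\varepsilon$. This failure forces $\hat p_k>b$, and hence $\hat G(b)>r=G(b)+\varepsilon$.

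The points $a$ and $b$ do not depend on batch $k$. So each failure has probability at most $e^{-2n\varepsilon^2}\le\delta/2$. ∎

Combining the two theorems gives the sample bound.

**Theorem 3.** *Suppose the demand distributions are continuous, and let $\alpha>0$ and $\gamma\in(0,1)$. If the algorithm above is given $N=Mn$ independent samples with*

$$N\ge\frac{2M}{\alpha^2}\left(\frac{f_1}{f_{M+1}}\right)^2\ln\frac{2M}{\gamma},$$

*then its output satisfies $W(\hat{\mathbf p})\ge(1-\alpha)W^*$ with probability at least $1-\gamma$.*

*Proof.* We may assume $\alpha<1$. Put $\varepsilon=\alpha f_{M+1}/(2f_1)$ and $\delta=\gamma/M$, so that $n\ge\ln(2/\delta)/(2\varepsilon^2)$. Conditioning on the earlier batches and applying Theorem 2, step $k$ is the first to violate backward accuracy with probability at most $\delta$. So the output is ε-backward accurate with probability at least $1-\gamma$. In that event Theorem 1 gives

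$$W(\hat{\mathbf p})\ge\frac{1-\alpha/2}{1+\alpha/2}\,W^*\ge(1-\alpha)W^*.\qquad∎$$

The sample size $N(\alpha,\gamma)$ in Theorem 3 of [4] equals ours multiplied by $(Mf_1/f_M+\alpha/2)^2>1$, so their bound follows.

## 5 Conclusion and Extensions

Under independent demands and low-before-high arrivals, an ε-backward accurate monotonic policy is exactly optimal for fares within $\varepsilon f_1$ of the true ones. This fact, proved by one count of seats, gives the performance bound of [4] in a stronger form. Its sample bound then follows from Hoeffding's inequality.

The sample bound extends to discrete and mixed demands by the standard device of random tie-breaking. Attach independent uniform labels $U_1,\dots,U_M\in(0,1)$ to the demand vector and, independently, to each sample. Replace each level by a pair $(\hat p_k,\theta_k)$ with $\theta_k\in[0,1]$, and read "$S_k>\hat p_k$" as the lexicographic inequality $(S_k,U_k)>(\hat p_k,\theta_k)$ in the definitions of $A_k$ and $\tau$. The selling rule still uses only $\hat p_k$.

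The proof of the Lemma used three facts about $\tau$: that $\{\tau\ge k\}$ is independent of $u_k$, that $S_j\ge\hat p_j$ for $j<\tau$, and that $S_\tau\le\hat p_\tau$ when $\tau\le M$. All three remain true, so Theorem 1 holds with the new fill probabilities.

At step $k$, the algorithm now chooses the smallest pair $(t,\theta)\ge(\hat p_{k-1},0)$ for which the empirical frequency of $A_{k-1}\cap\{(S_k,U_k)>(t,\theta)\}$ is at most $f_{k+1}/f_1$. This pair is either $(\hat p_{k-1},0)$ or a sample point. The true probability of that event is

$$G(t,\theta)=\Pr(A_{k-1},\,S_k>t)+(1-\theta)\Pr(A_{k-1},\,S_k=t).$$

This function is nonincreasing in the lexicographic order and starts at $q_{k-1}$. Since $\theta$ interpolates across each jump, it takes every value in $(0,q_{k-1}]$. These are the only properties of $G$ needed in the proof of Theorem 2. With this tie-breaking, Theorems 2 and 3 therefore hold for arbitrary independent nonnegative demands, with the same sample sizes.

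An extension to non-monotonic fare orders is announced in [4] without a precise statement. We do not treat that case.
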